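\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}

\title{An Elementary Proof of the Excess Risk Bound\\
for Counterfactual Learning with Soft Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a policy from logged data usually involves clipping the importance
weights and penalizing their sample variance. Zenati et al.\ bounded the excess
risk of a soft-clipped version of this method by appealing to the uniform
empirical Bernstein theory of Maurer and Pontil. In this paper, we prove their
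bound from first principles, with the same assumptions, objective, penalty
parameter and covering numbers. First, we observe that in the double-sample
argument for nonnegative functions, the bad swaps lie in a convex set that is
far from the origin. One half-space bound then replaces the concentration
theory of the sample variance. Second, we show that the resulting inequality
leads to an explicit clipping threshold that does not involve the complexity of
the class. Finally, we recover the $O(m\log n)$ complexity of their
continuous-action policies.
\end{abstract}

\section{Introduction}

Logs of past decisions record a context, an action drawn from a known
\emph{logging policy}, and the loss of that action only. Importance sampling
turns such logs into risk estimates for other policies, but the accuracy of
these estimates varies greatly from one policy to another. \emph{Counterfactual
risk minimization} \citep[CRM,][]{swaminathan} therefore clips the weights and
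adds the empirical standard deviation to the objective.

For continuous actions, \citet{zenati} proposed a logarithmic soft clipping and
a kernel-based policy class, the counterfactual loss predictor (CLP). Their main
theorem (Proposition~5.1 there) bounds the excess risk in terms of the variance
of the comparator's weights, an empirical covering number, and the logarithm of
the largest weight. Its probabilistic content comes from Theorem~15 of
\citet{maurerpontil}, which in turn rests on a concentration inequality for
self-bounding functions.

In this paper, we give a complete proof whose probabilistic tools are the
inequalities of Markov and H\"older. It is built on three observations.

\begin{enumerate}
\item \textit{The sample variance can be traded for the second moment.}
Weighted rewards may be very large, but their expectation is at most one. The
trade therefore costs no more than the bound we are aiming for
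(Section~\ref{sec:excess}).
\item \textit{For nonnegative functions, self-normalization follows from
convexity.} When a sample is randomly swapped with an independent copy, all the
bad sign patterns for a given function lie in a single distant half-space
(Section~\ref{sec:deviation}). Empirical and population variances never have to
be compared uniformly over the class.
\item \textit{The clipping threshold can be chosen explicitly.} In our deviation
bound, the range of the functions is not multiplied by the complexity. The
threshold is then given by a formula instead of an implicit equation
(Section~\ref{sec:excess}).
\end{enumerate}

\section{Related Work}

Sample variance penalization is due to \citet{maurerpontil}, and
\citet{swaminathan} brought it to logged bandit data. \citet{duchi} study a
convex surrogate of the penalty. Symmetrization also gives relative deviation
bounds, normalized by the sum of the true and sample variances
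\citep{panchenko} or by population moments (\citealp{cortes};
\citealp[Lemma~21]{li}); see also \citet{portier}, whose symmetrization step
uses the convexity of a scalar function. A further argument is needed before an
empirical penalty can absorb a population normalization.

In policy learning, \citet{jin} prove a self-normalized inequality for
deterministic policies with finitely many actions. \citet{gabbianelli} and
\citet{sakhi} obtain very short proofs for finite classes, along with
PAC-Bayesian extensions, by changing the estimator so that no variance penalty
is needed. We follow \citet{gabbianelli} in treating the two tails of a
nonnegative estimator with different tools. Unlike these works, (i)~we keep the
objective of \citet{zenati}, including its square-root penalty, and (ii)~we
allow arbitrary classes of stochastic policies, measured by empirical covering
numbers.

Several of our ingredients are classical. The double sample goes back to
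\citet{vc}, and we use it with the same swaps and covers as
\citet{maurerpontil}. Bounding the probability of a convex set through its
nearest point is a standard device of large deviation theory
\citep[see, e.g.,][]{csiszar}, and the half-space estimate is that of
\citet{hoeffding}. Lemma~\ref{lem:ghost} is an instance of the fourth moment
method \citep{berger,he}. It plays the role that the binomial estimate of
\citet{greenberg} plays for indicator functions. The lower-tail bound for
nonnegative variables is Exercise~2.9 of \citet{blm}. All of these are proved
below. The step that we have not seen elsewhere is Lemma~\ref{lem:swap}.

\section{Counterfactual Learning with Soft Clipping}
\label{sec:setting}

This section fixes the setting, which is that of \citet{zenati}.

\subsection{Background}

We observe $n\ge2$ independent triples $Z_i=(x_i,a_i,y_i)$ with common law $P$,
where $a_i\sim\pi_0(\cdot|x_i)$ and $y_i\in[-1,0]$. We write $Pg$ for the
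expectation of a function $g$ and $P_ng=\frac1n\sum_ig(Z_i)$. Each policy $\pi$
in a class $\Pi$ has weights $w_\pi=\pi(a|x)/\pi_0(a|x)$ bounded by a constant
$W\ge1$, and its risk is\footnote{The proofs use only $Pw_\pi\le1$, so they also
cover densities with part of their mass outside the action set.}
\[
L(\pi)=P[y\,w_\pi]\in[-1,0].
\]

\paragraph{Soft clipping.}
For a threshold $M>0$, let $\alpha>1$ solve $\alpha\log\alpha=M$, and set
\[
\zeta(w,M)=\begin{cases}w&\text{if }w\le M,\\
\alpha\log(w+\alpha-M)&\text{if }w>M,\end{cases}
\qquad S=\zeta(W,M).
\]
The function $\zeta(\cdot,M)$ vanishes at zero and its derivative lies in
$[1/(1+w),1]$. It is thus increasing, $1$-Lipschitz, and at most $w$. Since
$\alpha\le M$ when $M\ge e$, we have
\begin{equation}\label{eq:S}
S\ge\log2\quad\text{for all }M,\qquad S\le M\log(W+e)\quad\text{for }M\ge e.
\end{equation}

\paragraph{The CRM estimator.}
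We work with the clipped rewards $g_\pi=-y\,\zeta(w_\pi,M)$, which satisfy
\begin{equation}\label{eq:g}
0\le g_\pi\le\min\{S,w_\pi\},\qquad Pg_\pi\le-L(\pi)\le1.
\end{equation}
The soft-clipped risk estimate is $-P_ng_\pi$, and its terms have sample variance
$\hat V(\pi)=\frac1{n-1}\sum_i(g_\pi(Z_i)-P_ng_\pi)^2$. The estimator is any
\begin{equation}\label{eq:crm}
\hat\pi\in\operatorname*{arg\,min}_{\pi\in\Pi}
\Big\{-P_ng_\pi+\lambda\sqrt{\hat V(\pi)/n}\Big\}.
\end{equation}
As in the original analysis, the existence of a minimizer and the measurability
of events are taken for granted.

\paragraph{Complexity.}
For a class $\cG$ of functions with values in $[0,S]$, let $N(\cG)$ be the least
integer $N$ with the following property: given any $2n$ points, there are at
most $N$ members of $\cG$ such that every $g\in\cG$ is within $S/n$ of one of
them at all these points. We set
\[
C_n(\Pi,M)=\log N(\{g_\pi:\pi\in\Pi\}),
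\]
which we assume finite. This is exactly the complexity of \citet{zenati}, who
cover the functions $1-g_\pi/S$ at scale $1/n$.

\subsection{The CLP Policy Class}
\label{sec:clp}

Let $\bar a_1,\dots,\bar a_m$ be anchor actions with $|\bar a_j|\le A$, and let
$\psi(x,a)\in\R^p$ be the associated Nystr\"om embedding. Here $p=md$, where $d$
is the fixed dimension of the context features. Since a Nystr\"om embedding is
an orthogonal projection, a kernel bounded by $\upsilon^2$ gives
$\|\psi\|\le\upsilon$; throughout, $\|\cdot\|$ is the Euclidean norm. For a
temperature $\gamma>0$, define
\[
\mu_\beta(x)=\sum_{j=1}^mq_j\bar a_j,\qquad
q_j=\frac{\exp(-\gamma\langle\beta,\psi(x,\bar a_j)\rangle)}
{\sum_k\exp(-\gamma\langle\beta,\psi(x,\bar a_k)\rangle)}.
\]
The class $\Pi_{\rm CLP}$ consists of the Normal policies with mean
$\mu_\beta(x)$ and fixed variance $\sigma^2$, for $\|\beta\|\le R$. Log-Normal
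policies may be used instead when the anchors lie in a fixed compact subset of
$(0,\infty)$.

\section{On One-Sided Deviations for CRM}
\label{sec:deviation}

A poor policy can win in \eqref{eq:crm} because its own reward is overestimated,
or because that of the comparator is underestimated. Only the first possibility
has to be excluded uniformly over the class, and the following bound does so.

\begin{proposition}[Generalization bound for nonnegative functions]
\label{prop:uniform}
Let $\cG$ be a class of functions with values in $[0,S]$ and let $0<\kappa\le1$.
With probability at least $1-16N(\cG)e^{-n\kappa^2/8}$,
\[
\forall g\in\cG,\qquad P_ng\le Pg+\kappa\sqrt{P_ng^2}+\frac{4S}{n}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:uniform}. The usual obstacle is that the
normalization $\sqrt{P_ng^2}$ changes when points are swapped between the two
samples, so that Hoeffding's inequality does not apply directly. For the sample
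standard deviation, \citet{maurerpontil} overcome this by proving that it
concentrates under the swaps. We use instead that the normalization is a
\emph{convex} function of the signs, while the difference of the two sample
means is \emph{linear}. The set where the difference exceeds a multiple of the
normalization is therefore convex, and nonnegativity keeps it away from the
origin.

\begin{remark}
The same idea yields the generalization bound with the centered variance
\citep[Proposition~4.1]{zenati}. The excess risk analysis does not need it, so
we leave it to Appendix~\ref{app:centered}.
\end{remark}

\section{Analysis of the Excess Risk}
\label{sec:excess}

We can now state the theorem of \citet{zenati}, with explicit parameters and
constants. Given a comparator $\pi^*\in\Pi$ and $\delta\in(0,1)$, write
\[
\sigma_*^2=\operatorname{Var}_P[w_{\pi^*}],\qquad v=1+\sigma_*^2,\qquad
\ell=\log(W+e),\qquad t=\log\frac{30}{\delta},\qquad K=C_n(\Pi,M)+t.
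\]

\begin{proposition}[Excess risk upper bound]
\label{prop:main}
Let $M>0$ and let $\hat\pi$ solve \eqref{eq:crm} with $\lambda=\sqrt{27K}$. With
probability at least $1-\delta$,
\begin{equation}\label{eq:anyM}
L(\hat\pi)-L(\pi^*)\le18\sqrt{\frac{vK}{n}}+\frac{10S\sqrt{Kt}}{n}
+P(w_{\pi^*}-M)_+.
\end{equation}
For the threshold $M=\sqrt{nv/(\ell t)}$, with the same probability,
\begin{equation}\label{eq:main}
L(\hat\pi)-L(\pi^*)\le30\sqrt{\frac{(1+\sigma_*^2)\log(W+e)
\big(C_n(\Pi,M)+\log\frac{30}{\delta}\big)}{n}}.
\end{equation}
Moreover, if $1/\pi_0$ is uniformly bounded, the class of Section~\ref{sec:clp}
satisfies $C_n(\Pi_{\rm CLP},M)=O(m\log n)$, with a constant independent of $n$,
$m$ and $M$.
\end{proposition}

The proof, given in Appendix~\ref{app:main}, combines
Proposition~\ref{prop:uniform} with two exponential moments of the single
function $g_{\pi^*}$.

\begin{remark}
\label{rem:delta}
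The published bound has an additional term of order $\ell K/n$, which
\eqref{eq:main} does not need. Its proof obtains $\log(30/\delta)$, as ours does,
and its statement abbreviates this to $\log(1/\delta)$. The two forms agree up
to a universal constant when $\delta\le1/2$ or $C_n>0$, since then
$K\le6(C_n+\log\frac1\delta)$. When $C_n=0$ and $\delta\to1$, the abbreviation
cannot be read literally; see Appendix~\ref{app:delta}.
\end{remark}

\paragraph{Comparison with related work.}
The only earlier proof that we know is the original one. With its references
unfolded, it consists of a concentration inequality for self-bounding functions
obtained by the entropy method \citep{maurer2006}, a verification that the sample
variance is self-bounding, two-sided bounds for the sample standard deviation,
Bennett's inequality, an empirical Bernstein inequality for non-identically
distributed variables, and a double-sample argument that combines them
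\citep[Sections~2 and~3]{maurerpontil}. The comparison with $\pi^*$ and the
choice of $M$ come after that. We keep the double sample and these last two
steps. The first five items are replaced by Lemmas~\ref{lem:swap}
and~\ref{lem:ghost}, each proved from scratch in a few lines.

Our value of $\lambda$ is the original one. For $M>1$, the last term of
\eqref{eq:anyM} is at most $\sigma_*^2/(M-1)$, because
$(w-M)_+\le(w-1)^2/(M-1)$. Up to constants, \eqref{eq:anyM} thus implies the
bound that \citet{zenati} optimize over $M$, with $S\sqrt{Kt}/n$ in place of
$SK/n$. In particular, any threshold that works in their argument works in ours.
They select $M$ by an intermediate value argument for an equation containing
$C_n(\Pi,M)$, which may jump as $M$ varies. The smaller middle term in
\eqref{eq:anyM} lets us avoid this equation.

\section{Conclusion and Discussion}

The excess risk bound for soft-clipped CRM follows from a half-space estimate, a
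fourth moment, and two scalar exponential inequalities. The argument uses that
importance-weighted rewards are nonnegative and have mean at most one. Replacing
the variance by the second moment is harmless here because the bound involves
$1+\sigma_*^2$. For general losses, the fast rates that \citet{maurerpontil}
obtain when the comparator has vanishing variance call for a centered
inequality, such as that of Appendix~\ref{app:centered}. As in the original
result, the threshold depends on $\sigma_*^2$, and we have not addressed its
selection from data.

\newpage
\appendix

Appendix~\ref{app:proofs} contains the whole proof of
Propositions~\ref{prop:uniform} and~\ref{prop:main}.
Appendix~\ref{app:discussion} contains two side remarks on which that proof does
not depend.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of the Generalization Bound}
\label{app:uniform}

We begin with the key lemma. For $b,b'\in\R^n$ and $\eps\in[-1,1]^n$, define
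\[
h_i(\eps)=\frac{1+\eps_i}{2}\,b_i+\frac{1-\eps_i}{2}\,b_i',\qquad
D(\eps)=\sum_{i=1}^n\eps_i(b_i-b_i').
\]
When $\eps$ is a sign vector, $h(\eps)$ is what $b$ becomes after exchanging
$b_i$ and $b_i'$ wherever $\eps_i=-1$, and $D(\eps)$ is the difference between
the sums of the two vectors after the exchange.

\begin{lemma}[Random swaps]
\label{lem:swap}
Let $b,b'\in[0,\infty)^n$ and $\tau>0$. If $\eps$ is uniform on $\{-1,1\}^n$, then
\[
\Prob\big(D(\eps)>\tau\|h(\eps)\|\big)\le e^{-\tau^2/8}.
\]
\end{lemma}

\begin{proof}
The set $B=\{\eps\in[-1,1]^n:D(\eps)>\tau\|h(\eps)\|\}$ is convex, because $D$ is
linear and $h$ is affine. If $\eps_i\ge0$, then $b_i-b_i'\le b_i\le2h_i(\eps)$.
If $\eps_i\le0$, then $b_i'-b_i\le b_i'\le2h_i(\eps)$. Hence, on the whole cube,
\[
D(\eps)\le2\sum_i|\eps_i|\,h_i(\eps)\le2\|\eps\|\,\|h(\eps)\|,
\]
so every point of $B$ has norm greater than $\tau/2$.

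We may assume that $B$ contains a sign vector. Let $u\in B$ be the point of least
norm in the convex hull of $B\cap\{-1,1\}^n$. By minimality, every sign vector
$\eps\in B$ satisfies $\langle\eps-u,u\rangle\ge0$. Markov's inequality and
$\cosh z\le e^{z^2/2}$ give
\begin{equation}\label{eq:halfspace}
\Prob(\eps\in B)\le\Prob\big(\langle\eps,u\rangle\ge\|u\|^2\big)
\le e^{-\|u\|^2}\prod_i\cosh u_i\le e^{-\|u\|^2/2},
\end{equation}
and $\|u\|>\tau/2$.
\end{proof}

The next lemma allows us to replace an expectation by the mean of a second
sample.

\begin{lemma}[Fourth moment]
\label{lem:ghost}
If $X_1,\dots,X_n$ are independent and centered, with $|X_i|\le S$, then
$\Prob(X_1+\dots+X_n\le S)\ge1/16$.
\end{lemma}

\begin{proof}
Let $X_0$ be uniform on $\{-S,S\}$ and independent of the rest. Set
$T=\sum_{i=0}^nX_i$ and $s^2=\E T^2\ge S^2$. Expanding the fourth power gives
\[
\E T^4\le3s^4+\sum_{i=0}^n\E X_i^4\le3s^4+S^2s^2\le4s^4.
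\]
By H\"older's inequality, $s^6\le(\E|T|)^2\,\E T^4$, so $\E|T|\ge s/2$. As $T$ is
centered,
\[
s/2\le\E|T|=2\,\E\big[|T|\mathbf 1_{T<0}\big]\le2s\sqrt{\Prob(T<0)}.
\]
Thus $\Prob(T<0)\ge1/16$, and $T<0$ implies $X_1+\dots+X_n\le S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, with empirical mean
$P_n'$. Consider the events
\[
E=\Big\{\exists g:\ P_ng-Pg>\kappa\sqrt{P_ng^2}+\tfrac{4S}{n}\Big\},\qquad
E'=\Big\{\exists g:\ P_ng-P_n'g>\kappa\sqrt{P_ng^2}+\tfrac{3S}{n}\Big\}.
\]
Fix a first sample in $E$ and a function $g$ that witnesses it. By
Lemma~\ref{lem:ghost}, $P_n'g\le Pg+S/n$ with probability at least $1/16$, and
then $E'$ occurs. Therefore $\Prob(E)\le16\,\Prob(E')$.

Draw independent uniform signs and exchange $Z_i$ and $Z_i'$ wherever
$\eps_i=-1$. This does not change $\Prob(E')$. Condition on the $2n$ points before
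the exchange, and fix a cover of $\cG$ on these points at scale $S/n$, with at
most $N(\cG)$ members. Replacing $g$ by its approximation $\tilde g$ in the cover
moves each of $P_ng$, $P_n'g$ and $\sqrt{P_ng^2}$ by at most $S/n$. As
$\kappa\le1$, if the exchanged samples are in $E'$, they satisfy
$P_n\tilde g-P_n'\tilde g>\kappa\sqrt{P_n\tilde g^2}$ for some $\tilde g$ in the
cover. In terms of the values $b_i=\tilde g(Z_i)$ and $b_i'=\tilde g(Z_i')$ before
the exchange, this reads $D(\eps)>\kappa\sqrt n\,\|h(\eps)\|$.
Lemma~\ref{lem:swap} and a union bound give
$\Prob(E')\le N(\cG)e^{-n\kappa^2/8}$.
\end{proof}

\subsection{Proof of the Excess Risk Bound}
\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Set $\rho=\lambda/\sqrt n=\sqrt{27K/n}$, so that $\hat\pi$ maximizes
\[
J(\pi)=P_ng_\pi-\rho\sqrt{\hat V(\pi)}.
\]
The excess risk never exceeds one and $18\sqrt{vK/n}\ge3\rho$, so in proving
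\eqref{eq:anyM} we may assume $\rho\le1/2$. The identity
$P_ng_\pi^2=(P_ng_\pi)^2+\frac{n-1}{n}\hat V(\pi)$ gives
\begin{equation}\label{eq:var}
\sqrt{P_ng_\pi^2}\le P_ng_\pi+\sqrt{\hat V(\pi)},\qquad
\hat V(\pi)\le2P_ng_\pi^2.
\end{equation}

\medskip\noindent
\textit{\textbf{Step 1:} No policy is overrated.}
Apply Proposition~\ref{prop:uniform} to $\{g_\pi:\pi\in\Pi\}$ with
$\kappa=\rho/(1+\rho)\ge2\rho/3$. Since $n\kappa^2/8\ge K$, it fails with
probability at most $16e^{-t}$. Otherwise, by \eqref{eq:var}, every $\pi$ satisfies
\[
(1-\kappa)P_ng_\pi-\kappa\sqrt{\hat V(\pi)}\le Pg_\pi+\frac{4S}{n}.
\]
Multiplying by $1+\rho$ and using \eqref{eq:g}, we get
\begin{equation}\label{eq:upper}
\forall\pi\in\Pi,\qquad J(\pi)\le-L(\pi)+\rho+\frac{6S}{n}.
\end{equation}

\medskip\noindent
\textit{\textbf{Step 2:} The comparator is not underrated.}
Write $g=g_{\pi^*}$ and $w=w_{\pi^*}$, so that $Pg^2\le Pw^2\le v$. We have
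$e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $e^z\le1+2z$ for $z\in[0,1]$. Hence, for
$\theta>0$,
\[
Pe^{-\theta g}\le e^{-\theta Pg+\theta^2v/2},\qquad Pe^{g^2/S^2}\le e^{2v/S^2}.
\]
Take $\theta=\sqrt{2t/(nv)}$. By independence and Markov's inequality, with
probability at least $1-2e^{-t}$,
\[
P_ng\ge Pg-\frac{\theta v}{2}-\frac{t}{n\theta}=Pg-\sqrt{\frac{2vt}{n}},
\qquad P_ng^2\le2v+\frac{S^2t}{n}.
\]
Also $Pg\ge-L(\pi^*)-P(w-M)_+$, because $\zeta(w,M)\ge\min\{w,M\}$ and
$0\le-y\le1$. With \eqref{eq:var}, this yields
\begin{equation}\label{eq:lower}
J(\pi^*)\ge-L(\pi^*)-P(w-M)_+-\sqrt{\frac{2vt}{n}}
-\rho\Big(2\sqrt v+S\sqrt{\frac{2t}{n}}\Big).
\end{equation}
Both \eqref{eq:upper} and \eqref{eq:lower} hold with probability at least
$1-18e^{-t}\ge1-\delta$. Since $J(\hat\pi)\ge J(\pi^*)$ and $v\ge1$, they imply
\[
L(\hat\pi)-L(\pi^*)\le\Big(3\rho\sqrt v+\sqrt{\frac{2vt}{n}}\Big)
+\frac Sn\big(\sqrt{54Kt}+6\big)+P(w-M)_+.
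\]
As $K\ge t>3$, $3\sqrt{27}+\sqrt2<18$ and $\sqrt{54}+2<10$, this proves
\eqref{eq:anyM}.

\medskip\noindent
\textit{\textbf{Step 3:} Choice of the threshold.}
Let $M=\sqrt{nv/(\ell t)}$ and $\Delta=\sqrt{v\ell K/n}$, so that
$v/M=\sqrt{v\ell t/n}\le\Delta$. If $M<e$, then $30\Delta>1$ and \eqref{eq:main}
is trivial. Otherwise $S\le M\ell$ by \eqref{eq:S}, and
\[
\sqrt{\frac{vK}{n}}\le\Delta,\qquad
\frac{S\sqrt{Kt}}{n}\le\frac{M\ell\sqrt{Kt}}{n}=\Delta,\qquad
P(w-M)_+\le\frac{Pw^2}{M}\le\Delta.
\]
Substituting into \eqref{eq:anyM} gives \eqref{eq:main}.

\medskip\noindent
\textit{\textbf{Step 4:} Complexity of the CLP class.}
This is the usual Lipschitz covering argument, as in \citet{zenati}.
Differentiating the softmax gives
\[
\nabla_\beta\mu_\beta(x)=-\gamma\sum_jq_j\big(\bar a_j-\mu_\beta(x)\big)
\psi(x,\bar a_j),\qquad\text{so}\qquad
\|\nabla_\beta\mu_\beta(x)\|\le2\gamma A\upsilon.
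\]
The Normal density is $\Lambda$-Lipschitz in its mean, uniformly in $a$, with
$\Lambda=\sigma^{-2}$.\footnote{A finite $\Lambda$ also exists in the log-Normal
case. The derivative in the mean is a polynomial in $\log a$ times a Gaussian
function of $\log a$, whose parameters depend continuously on the mean, and the
mean stays in a compact subset of $(0,\infty)$.}
Suppose that $1/\pi_0\le M_0$. Since $\zeta$ is $1$-Lipschitz and $S\ge\log2$, the
map $\beta\mapsto g_{\pi_\beta}/S$ is Lipschitz in the supremum norm, with
constant $Q=2\gamma A\upsilon\Lambda M_0/\log2$. A maximal $\eta$-separated subset
of the ball $\{\|\beta\|\le R\}$ covers it at scale $\eta$, and it has at most
$(1+2R/\eta)^p$ points by comparison of volumes. Taking $\eta=1/(nQ)$, we obtain
\[
C_n(\Pi_{\rm CLP},M)\le md\log(1+2RQn)=O(m\log n).\qedhere
\]
\end{proof}

\section{Discussion}
\label{app:discussion}

\subsection{On the Bound with the Centered Variance}
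\label{app:centered}

Let $b,b'\in[0,S]^n$, let $c$ be the average of their $2n$ entries, and let
$r>0$. Define $k(\eps)$ as $h(\eps)$ was defined, but from the vectors
$(|b_i-c|)_i$ and $(|b_i'-c|)_i$. On the cube,
$|b_i-b_i'|\le2k_i(0)\le2k_i(\eps)+S|\eps_i|$, and so
\[
D(\eps)\le2\|\eps\|\,\|k(\eps)\|+S\|\eps\|^2.
\]
Every point of the convex set $B=\{\eps\in[-1,1]^n:D>2r\|k\|+Sr^2\}$ thus has
norm greater than $r$. By \eqref{eq:halfspace}, $B$ has probability at most
$e^{-r^2/2}$.

For a sign vector $\eps$, we have $k_i=|h_i-c|$, and the entries of $h$ have
average $c+D/(2n)$. Writing $h^\circ$ for $h$ minus its average, we get
$\|k\|\le\|h^\circ\|+|D|/(2\sqrt n)$. Sign vectors outside $B$ therefore satisfy
\[
D\le4r\|h^\circ\|+4Sr^2.
\]
This follows by rearranging when $r\le\sqrt n/2$, and from $D\le nS$ otherwise.

Now use this estimate in place of Lemma~\ref{lem:swap} in the proof of
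Proposition~\ref{prop:uniform}. Passing to the cover changes $D$ by at most $2S$
and $\|h^\circ\|$ by at most $S$, and Lemma~\ref{lem:ghost} adds $S$ to the sum.
For $g_\pi$ we have $\|h^\circ\|^2=(n-1)\hat V(\pi)$. With
$r^2=2(C_n(\Pi,M)+\log\frac{16}{\delta})$, we conclude that with probability at
least $1-\delta$,
\[
\forall\pi\in\Pi,\qquad L(\pi)\le-Pg_\pi\le-P_ng_\pi
+4r\sqrt{\frac{\hat V(\pi)}{n}}+\frac{(4r^2+4r+3)S}{n}.
\]
This is the generalization bound of \citet[Proposition~4.1]{zenati}.

\subsection{On the Confidence Term}
\label{app:delta}

The following example shows that the constant inside the logarithm in
Remark~\ref{rem:delta} cannot simply be dropped. Take $n=2$, contexts uniform on
$[0,1]$, actions in $\{0,1\}$, a uniform $\pi_0$, and $y=-(1+a)/2$. Let $\Pi$
consist of $\pi^*=\pi_0$ and of all policies with $\pi(1|x)\in[0.49,0.51]$ such
that $\pi(1|x)=0.49$ for all but finitely many $x$. Then
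$|g_\pi-g_{\pi_0}|\le0.02<S/2$, so $C_n(\Pi,M)=0$ for every $M$.

Almost surely the two contexts differ, and some policy in $\Pi$ raises both
values $g_{\pi_0}(Z_i)$ by the same small amount. Hence $\pi_0$ does not solve
\eqref{eq:crm} for any $\lambda$ or $M$, and the excess risk is $0.005$ almost
surely. A bound with $C_n+\log(1/\delta)$ in place of $K$ would tend to zero as
$\delta\to1$.

\end{document}
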